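# The Period and the Offset of Visibly One-Counter Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The behavior graph of a visibly one-counter language is its canonical infinite automaton, and it is ultimately periodic. We determine which periods occur. Some automaton with $n$ states has a behavior graph of period $k$ if and only if $\psi(k)\le n-1$, where $\psi$ is an explicit additive function. In particular, the odd periods are exactly the odd orders of matrices in $GL_{n-1}(\mathbb Z)$, and periods can exceed Landau's function. For $n\ge3$ states and threshold $\theta$, the largest offset lies between $\theta+(n-2)^2$ and $\theta+(n-1)^2+2$. The upper bounds hold over every alphabet, and the lower bounds use alphabets of size $O(n)$.

## 1 Introduction

This paper determines how the canonical representation of a *visibly one-counter language* depends on the size of an automaton accepting it. In a visibly one-counter automaton (VCA), each input symbol prescribes how the counter changes. The Nerode classes of the accepted language can therefore be arranged in levels by counter value. They form the *behavior graph*, which Bárány, Löding and Serre [1] showed to be ultimately periodic.

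Neider and Löding [11] measure a language by the *width*, *offset* and *period* of this graph, and they learn it in time polynomial in these parameters and in the length of the counter-examples. The width is at most the number of states. For the other two parameters it is natural to ask: *which periods and offsets can an automaton with $n$ states produce?*

To our knowledge this question has not been studied, although some bounds are available. Mathew, Penelle and Sreejith [8] use counters modulo several primes to show that the repeating part can be superpolynomially large. They, like [2, 9], describe learning through behavior graphs as exponential, and they give a polynomial-time learner that avoids the full repeating part. For upper bounds, one can apply the theory of unary nondeterministic automata [3, 13] to *pairs* of states. For threshold $\theta$ this gives an offset of $\theta+O(n^4)$ and a period of $e^{O(n\sqrt{\log n})}$.

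One might expect the largest period to be Landau's function $g(n)$, the largest order of a permutation of $n$ points, as it essentially is for unary automata [3]. This is not the case. Let $\varphi$ be Euler's function and put

$$\psi(p^a)=\varphi(p^a)\ \ (p\text{ an odd prime}),\qquad \psi(2^a)=\varphi(2^a)+\varphi(2^{a-1})\qquad(a\ge1).$$

Let $\psi(k)$ be the sum of these values over the prime-power factors of $k$, with $\psi(1)=0$. We prove that, with the alphabet left free, *the least number of states that can produce period $k$ is exactly $1+\psi(k)$*. Six states give period $12$, for example, whereas $g(6)=6$. For odd $k$, the condition $\psi(k)\le n-1$ is the crystallographic restriction [4], which says when $GL_{n-1}(\mathbb Z)$ has an element of order $k$. We also show that the largest offset is $\theta+n^2-\Theta(n)$.

The bound on the period charges each prime power to composition factors of a linear representation of the automaton. It uses two established ideas: sorting the simple modules of a finite monoid by $\mathcal J$-classes (see [15]), and restricting equivalences to the image of an idempotent, as in tame congruence theory [5].

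The bound on the offset rests on a lemma about powers of a space of matrices. When some power is the full matrix algebra, this is the quantum Wielandt problem [10, 12], for which Shitov [14] gave a quadratic bound. Our lemma and its dimension-growth argument are modelled on that line of work, and we claim nothing new for that case. We need arbitrary spaces whose powers are ultimately periodic.

Section 2 fixes notation and expresses the behavior graph through the states of an automaton. Section 3 determines the periods, bounds the offset and derives consequences. Section 4 lists what remains open.

## 2 Definitions and Notation

We write $v_p(k)$ for the exponent of the prime $p$ in $k$. We use the following properties of $\psi$, which are immediate from its definition:

- $k\mid k'$ implies $\psi(k)\le\psi(k')$.
- $\psi(2k)\le2\psi(k)$ for $k\ge2$.
- $\psi(2)=2$, and $\psi(p^a)\le p^a-1$ for every other prime power.

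For an equivalence $E$ on a finite set $Y$, let $\langle E\rangle\subseteq\mathbb Q^Y$ be spanned by the differences $x-y$ with $(x,y)\in E$. Then $x-y\in\langle E\rangle$ if and only if $(x,y)\in E$. For $B\subseteq Y$ we abbreviate $\langle B\times B\rangle$ by $\langle B\rangle$. All maps act on the right.

**Visibly One-Counter Automata.** We follow the definitions of [1, 11]. The alphabet $\Sigma$ is partitioned into *calls*, *returns* and *internal* symbols, with signs $+1$, $-1$ and $0$. The *counter value* $\mathsf{cv}(w)$ is the sum of the signs in $w$. A word is *well-matched* if it has counter value $0$ and no prefix with negative counter value.

A VCA with *threshold* $\theta\ge 0$ has a finite state set $Q$, an initial state $q_0$, final states, and total functions $\delta_0,\dots,\delta_\theta\colon Q\times\Sigma\to Q$. In a configuration $(x,i)$ it reads a symbol $a$ using $\delta_{\min(i,\theta)}$ and adds the sign of $a$ to $i$. The counter may not become negative. The VCA starts in $(q_0,0)$ and accepts in a final state with counter value $0$.

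We assume that $\Sigma$ contains a call. Otherwise the behavior graph has a single level and all our upper bounds are trivial.

**Behavior Graphs.** Let $L$ be accepted by a VCA, and consider the words without a prefix of negative counter value. Two such words $u,v$ are equivalent if $\mathsf{cv}(u)=\mathsf{cv}(v)$ and $uw\in L\Leftrightarrow vw\in L$ for all $w$. The *behavior graph* $BG_L$ has the classes as nodes and edges $[u]\xrightarrow{a}[ua]$. *Level* $i$ consists of the classes with counter value $i$, and the *width* $K$ is the largest size of a level.

Number each level injectively by elements of $\{1,\dots,K\}$. The edges leaving level $i$ then form a partial map $\tau_i\colon\{1,\dots,K\}\times\Sigma\to\{1,\dots,K\}$, and $\tau_0\tau_1\dots$ is a *description* of $BG_L$. Call $(m,k)$ *admissible* if $k\ge1$ and some description satisfies $\tau_{i+k}=\tau_i$ for all $i\ge m$. Admissible pairs exist by [1]. The *characteristic description* of [11] minimizes $m+k$. The next lemma shows that it minimizes both numbers separately.

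**Lemma 1.** *There are $m_L$ and $k_L$ such that $(m,k)$ is admissible if and only if $m\ge m_L$ and $k_L\mid k$.*

We call $m_L$ the *offset* and $k_L$ the *period* of $L$.

*Proof (of Lemma 1).* Let $G_i$ consist of the nodes on levels $\ge i$, the edges leaving them, and the targets of these edges. An isomorphism $G_i\to G_j$ has to preserve labels and shift levels by $j-i$.

If $(m,k)$ is admissible, matching equal numbers gives $G_m\cong G_{m+k}$. Conversely, let $f\colon G_m\to G_{m+k}$ be an isomorphism. Number the levels $m,\dots,m+k-1$ arbitrarily. Extend the numbering to $G_m$ so that $x$ and $f(x)$ always get the same number, and complete it on the remaining nodes. This shows that $(m,k)$ is admissible.

The isomorphism type of $G_i$ determines that of $G_{i+1}$. So the types form an orbit of a map, and we take its least preperiod and least period. □

**The Levels of a VCA.** Fix a VCA for $L$, and write $xw$ for the state reached from $x$ on $w$ using only $\delta_\theta$. Let $R_i$ be the set of states reachable with counter value $i$. Write $x\equiv_i y$ if $(x,i)$ and $(y,i)$ accept the same words, and let $E_i$ be the restriction of $\equiv_i$ to $R_i$. Level $i$ of $BG_L$ is then $R_i/E_i$.

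Let $\mathcal U$ be the set of words $cw$ and $\mathcal D$ the set of words $wr$, where $c$ is a call, $r$ is a return and $w$ is well-matched.

**Lemma 2.** *For $i\ge\theta$ we have $R_{i+1}=R_i\,\mathcal U$, and $x\equiv_{i+1}y$ holds if and only if $xu\equiv_i yu$ for all $u\in\mathcal D$. If $i_0\ge\theta$ and $(R_{i+k},E_{i+k})=(R_i,E_i)$ for all $i\ge i_0$, then $(i_0+1,k)$ is admissible.*

*Proof (of Lemma 2).* Split a run ending on level $i+1$ at its last visit to level $i$. Split an accepting run starting on level $i+1$ at its first visit to level $i$. The part between the two levels reads a word of $\mathcal U$ or $\mathcal D$, respectively, and uses only $\delta_\theta$.

For the last claim, all edges leaving levels above $i_0$ are induced by $\delta_\theta$. Hence $G_{i_0+1}\cong G_{i_0+1+k}$. □

In particular, the sequences $(R_i)$ and $(\equiv_i)$ are ultimately periodic.

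**Constructing VCAs from Finite Automata.** Let $\mathcal B$ be a complete deterministic finite automaton with state set $Q$. Write $x\approx_i y$ if $x$ and $y$ accept the same words of length exactly $i$.

We define a VCA $\mathcal A_{\mathcal B}$ with threshold $0$ and the same states and final states. Its returns are the letters of $\mathcal B$ and act as in $\mathcal B$. It has one call $c$, which sends every state to $q_0$. For each $x\in Q$ it has an internal symbol $a_x$, which sends every state to $x$.

**Lemma 3.** *In $\mathcal A_{\mathcal B}$ the relation $\equiv_i$ equals $\approx_i$, and in every description $\tau_i$ determines $\equiv_i$. The period of $L(\mathcal A_{\mathcal B})$ is the least eventual period of $(\approx_i)$.*

*Proof (of Lemma 3).* The word $c^ia_x$ reaches $(x,i)$, so $R_i=Q$. A word containing $c$ or some $a_x$ cannot distinguish two states on the same level. This proves the first claim.

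For any number $j$ used on level $i$, we have $\tau_i(j,a_x)=\tau_i(j,a_y)$ if and only if $x\equiv_i y$. So every period of a description is an eventual period of $(\approx_i)$. Lemma 2 gives the converse. □

## 3 Determining the Characteristic Parameters

We first construct an automaton for each period and then show that no smaller automaton can have this period. Afterwards we turn to the offset.

### 3.1 Realizing a Period

**Lemma 4.** *For every $k\ge1$ there is a VCA with threshold $0$, $1+\psi(k)$ states and $O(1+\psi(k))$ symbols whose language has period $k$.*

The construction saves states by letting all cycles share one state. Each letter moves the states of one cycle and collapses the others.

*Proof (of Lemma 4).* By Lemma 3 it suffices to construct $\mathcal B$ such that $(\approx_i)$ has least eventual period $k$. For each prime-power factor $q=p^a$ of $k$, let

$$(s,t)=\begin{cases}(p,\ p^{a-1})&\text{if $p$ is odd},\\ (4,\ 2^{a-2})&\text{if $p=2$ and $a\ge2$},\\ (3,\ 1)&\text{if } q=2.\end{cases}$$

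Take $t$ sets $X_0,\dots,X_{t-1}$ of size $s$, called *petals*, with indices read modulo $t$. All petals, for all $q$, contain one common state $z$ and are otherwise disjoint. Since $t(s-1)=\psi(q)$, there are $1+\psi(k)$ states.

For each $q$, choose bijections $\beta_j\colon X_j\to X_{j+1}$ whose composition $\beta_0\cdots\beta_{t-1}$ is an $s$-cycle on $X_0$. In the case $q=2$, let it instead exchange the two states other than $z$. Let $\pi_j$ fix $X_j$ pointwise and send all other states to $z$. The petal $X_j$ gets a letter $r_j$ acting as $\pi_j\beta_j$. One state $f\in X_0\setminus\{z\}$ is final for each $q$.

A word of length $i\ge1$ acts as a constant map unless its letters belong to consecutive petals of a single $q$. Such a word can lead to a final state only if it ends in $X_0$. So for each $q$, just one word of length $i$ can distinguish states. It is accepted from $x$ if and only if $x\pi_{-i}=f_i$, where $f_i\in X_{-i}$ is obtained by pulling $f$ back along $i$ of the bijections.

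The sequence of pairs $(-i\bmod t,\ f_i)$ has least period $q$. These pairs, taken for all $q$, determine $\approx_i$.

Conversely, $\approx_i$ determines them. The words belonging to other prime powers do not distinguish states in the petals of $q$. So among these petals only $X_{-i}$ is split by $\approx_i$, and it is split into $\{f_i\}$ and a class of size $s-1\ge2$. Hence the least eventual period is $k$. □

### 3.2 Bounding the Period

Only the periodic tail of the sequence $(R_i,E_i)$ matters for the period. We isolate the properties of this tail that we need.

**Definition 1.** *A* cyclic system *consists of a finite set $Q$, an action on $Q$ of a signed alphabet containing a call, and a periodic sequence $(R_i,E_i)_{i\in\mathbb Z}$. Here $\emptyset\ne R_i\subseteq Q$, $E_i$ is an equivalence on $R_i$, and the following conditions hold.*

- *(C1) If $(x,y)\in E_i$, then $(xw,yw)\in E_{i+\mathsf{cv}(w)}$ for all words $w$.*
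- *(C2) Every element of $R_{i+1}$ has the form $xw$ with $x\in R_i$ and $\mathsf{cv}(w)=1$.*
- *(C3) If $x,y\in R_{i+1}$ and $(x,y)\notin E_{i+1}$, then $(xw,yw)\notin E_i$ for some $w$ with $\mathsf{cv}(w)=-1$.*

Taking $x=y$ in (C1) gives $R_iw\subseteq R_{i+\mathsf{cv}(w)}$. The three conditions imply that $(R_i,E_i)$ determines $(R_{i+1},E_{i+1})$. By Lemma 2, the periodic tail of a VCA, extended to $\mathbb Z$, is a cyclic system, and $k_L$ divides its least period.

**Permutations Acting on Equivalences.** We begin with the case of a single permutation. Part (b) of the next lemma is the source of the extra term in $\psi(2^a)$.

**Lemma 5.** *Let a permutation $h$ of a finite set preserve an equivalence $\hat E$. Let $E\subseteq\hat E$ be an equivalence whose orbit under $h$ has length $\ell$. Let $O_h$ be the set of multiplicative orders of the complex eigenvalues of $h$ on $\langle\hat E\rangle$.*

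*(a) $\ell$ divides the least common multiple of $O_h$.*

*(b) If $b=v_2(\ell)\ge1$, then $O_h$ contains a multiple of $2^{b+1}$, or it contains both $o$ and $o/2$ for some $o$ with $v_2(o)=b$.*

*Proof (of Lemma 5).* The subspace $\langle E\rangle\subseteq\langle\hat E\rangle$ determines $E$, and $h$ is diagonalizable. This gives (a).

For (b), assume that $O_h$ contains no multiple of $2^{b+1}$. Let $B$ be a class of $\hat E$ with $|B|\ge2$, let $t$ be the length of its orbit, and let $\sigma$ be the restriction of $h^t$ to $B$. Then $h$ has every eigenvalue $\omega$ for which $\omega^t$ is an eigenvalue of $\sigma$ on $\langle B\rangle$.

The restriction of $E$ to the classes in this orbit is fixed by $h^{t\cdot\mathrm{ord}(\sigma)}$, and already by $h^t$ if $|B|=2$. So for some $B$ one of two cases occurs.

- *$2^b$ divides $t$.* Let $o_1$ be the order of an eigenvalue of $\sigma$ on $\langle B\rangle$. Then $o=to_1\in O_h$, so $v_2(t)=b$ and $o_1$ is odd. The $t$-th power of a root of unity of order $o/2$ also has order $o_1$. Hence $o/2\in O_h$.
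- *$|B|\ge3$, and $\sigma$ has a cycle of even length $l$ with $2^b\mid tl$.* Then $\sigma$ has eigenvalues of orders $l$ and $l/2$ on $\langle B\rangle$. For $l=2$ this holds because $\sigma$ has a second cycle. Hence $o=tl$ and $o/2$ lie in $O_h$, and $v_2(o)=b$. □

**A Chain of Ideals.** Fix a cyclic system with $n$ states and least period $k$. Add a state $\bot$ that is fixed by all symbols, and put $Q^+=Q\cup\{\bot\}$. We encode the system by two sequences of equivalences on $Q^+$:

- $E_i'$ is $E_i$ together with the identity.
- $E''_i$ has $R_i\cup\{\bot\}$ as its only non-singleton class.

The symbol $\mathcal E$ stands for either sequence.

Let $M$ be the finite monoid of all pairs consisting of the map on $Q^+$ induced by a word $w$ and the *degree* $\mathsf{cv}(w)\bmod k$. For a pair of states $\pi$ and $u\in M$, condition (C1) gives

$$\pi\in\mathcal E_i\ \Longrightarrow\ \pi u\in\mathcal E_{i+\deg u}.\tag{1}$$

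Idempotents have degree $0$. Call an idempotent *moving* if it is represented by a word with nonzero counter value. A suitable power of a call is one. Let $I^*$ be the ideal generated by the moving idempotents.

Every idempotent of $I^*$ is moving. Indeed, it is represented by some $uwv$, where $w$ represents an idempotent and $\mathsf{cv}(w)\neq0$. It is then also represented by $uwwv$, and one of these two words has nonzero counter value.

Choose ideals $\emptyset=I_0\subset I_1\subset\dots\subset I_s=I^*$ of $M$ such that each $I_t\setminus I_{t-1}$ is a single $\mathcal J$-class. Then $I_1$ is the minimal ideal. We use two standard facts on finite monoids (see [15]):

- If $e$ is an idempotent in a $\mathcal J$-class $J$, then $eMe\cap J$ is a group with identity $e$.
- For idempotents $e,f\in J$, there are $u\in fMe$ and $v\in eMf$ with $uv=f$ and $vu=e$.

Let $k_t$ be the least common period of the sets $\{i\mid\pi\in\mathcal E_i\}$, for both sequences $\mathcal E$ and all pairs $\pi$ that are fixed by some idempotent of $I_t$. Thus $k_0=1$ and $k_{t-1}\mid k_t\mid k$.

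**Lemma 6.** *$k_s=k$.*

*Proof (of Lemma 6).* Suppose $x_0\in R_i\setminus R_{i+k_s}$. By (C2) and (C1) there are states $x_j\in R_{i-j}\setminus R_{i+k_s-j}$ for all $j\ge 0$, each mapped to the previous one by a word with counter value $1$. Two of them coincide. So some $x_j$ is fixed by a word with nonzero counter value, and hence by a moving idempotent. The pair $(x_j,\bot)$ then contradicts the definition of $k_s$. Thus $R_i\subseteq R_{i+k_s}$ for all $i$, and periodicity forces equality.

Now suppose $\pi_0\in E_i\setminus E_{i+k_s}$. By (C3) and (C1) there are pairs $\pi_j\in E_{i-j}\setminus E_{i+k_s-j}$, each obtained from the previous one by a word with counter value $-1$. A repetition gives the same contradiction. Hence $E_i=E_{i+k_s}$ for all $i$. □

The space $V=\langle Q^+\rangle$ is an $M$-module of dimension $n$ over $\mathbb Q$. Fix a composition series of $V$. Let $n_t$ be the total dimension of the factors that are not annihilated by $I_t$, counted with multiplicity. Then $n_s\le n$. The following lemma is the core of the proof.

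**Lemma 7.** *For $1\le t\le s$ we have $\psi(k_t)-\psi(k_{t-1})\le n_t-n_{t-1}$.*

A new $\mathcal J$-class can enlarge the period in two ways. It may cycle through $d$ different positions, and its group may permute equivalences. The first effect multiplies the dimension of a composition factor by $d$, and the second forces roots of unity to occur as eigenvalues. We count both by one set of roots of unity.

*Proof (of Lemma 7).* Write $I=I_{t-1}$, $J=I_t\setminus I$ and $k'=k_{t-1}$. We may assume $k_t\ne k'$, so $J$ contains an idempotent $e$.

The group $G=eMe\cap J$ permutes $U=Q^+e$, and $eMe\subseteq G\cup I$. The degrees of the elements of $G$ are the multiples of some divisor $d$ of $k$. Choose $\gamma\in G$ of degree $d$, and put

$$D=\mathrm{lcm}(d,k'),\qquad h=\gamma^{D/d}.$$

*Step 1: Restricting to $U$.* Let $\pi$ be fixed by an idempotent $f\in J$, and take $u,v$ as in the second fact above. Then $\pi u\in U\times U$ and $\pi uv=\pi$. By (1), $\pi\in\mathcal E_i$ if and only if $\pi u\in\mathcal E_{i+\deg u}$. So $k_t$ is the least common multiple of $k'$ and the least periods of the two sequences $\mathcal E_i|_U$.

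Applying (1) to $h$ and to its inverse in $G$ gives $\mathcal E_{i+D}|_U=(\mathcal E_i|_U)h$. Let $\ell(\mathcal E,i)$ be the length of the orbit of $\mathcal E_i|_U$ under $h$. Then

$$k_t\ \text{ divides }\ D\cdot\mathrm{lcm}_{\mathcal E,i}\,\ell(\mathcal E,i).\tag{2}$$

*Step 2: Counting dimensions.* Call a composition factor $W$ *new* if $WI=0$ and $We\ne0$. The new factors have total dimension at most $n_t-n_{t-1}$. Let $\Lambda$ be the set of complex eigenvalues of $\gamma$ on the spaces $We$ with $W$ new. It consists of roots of unity and is closed under Galois conjugation. Let $O$ be the set of orders of all $\omega$ with $\omega^d\in\Lambda$. We claim that

$$\sum_{o\in O}\varphi(o)=d\,|\Lambda|\le n_t-n_{t-1}.\tag{3}$$

The equality follows from Galois closure. For the inequality it suffices to show $\dim W\ge d\cdot\dim We$ for every new $W$.

Since $e$ is moving, it is represented by a word whose counter value is a nonzero multiple of $k$. The prefixes of this word take all degrees. So there are factorizations $e=u_jv_j$ with $\deg u_j=j$ for $0\le j<d$. For $j\ne l$, the element $eu_jv_le$ has degree $j-l$. It is therefore not in $G$, so it lies in $I$ and annihilates $W$.

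Hence for $w_0,\dots,w_{d-1}\in We$ we have $(\sum_jw_ju_j)v_le=w_l$. The map $(w_j)\mapsto\sum_j w_ju_j$ embeds $(We)^d$ into $W$, which proves (3).

*Step 3: Locating eigenvalues.* Fix $\mathcal E$ and $i$. Let $\check E$ be the intersection and $\hat E$ the join of the equivalences $\mathcal E_{i+jk'}$, $j\in\mathbb Z$. By (1), both are preserved by the submonoid $M'$ of elements whose degree is divisible by $k'$. So

$$T=\langle\hat E\rangle/\langle\check E\rangle$$

is an $M'$-module. We show that every eigenvalue of $h$ on $Te$ has the form $\lambda^{D/d}$ with $\lambda\in\Lambda$.

Let $f\in I$ be idempotent and $\pi\in\mathcal E_{i+jk'}$. The pair $\pi f$ lies in $\mathcal E_{i+jk'}$ and is fixed by $f$. By the definition of $k'$ it lies in $\check E$. Thus $Tf=0$. Every element of $I\cap M'$ has an idempotent power, so it is nilpotent on $T$ and has trace $0$ there.

Next we construct $\varepsilon\in\mathbb C[I]$, supported on elements of degree $0$, that acts as the identity on every simple $\mathbb C[M]$-module not annihilated by $I$. Modulo the radical, $\mathbb C[M]$ is a product of matrix algebras, one for each simple module. The image of the ideal $\mathbb C[I]$ is the product of those factors whose modules are not annihilated by $I$. So some $\varepsilon'\in\mathbb C[I]$ acts as the identity on all these modules.

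For $\zeta^k=1$, the automorphism $u\mapsto\zeta^{\deg u}u$ of $\mathbb C[M]$ preserves $\mathbb C[I]$ and hence permutes these modules. The images of $\varepsilon'$ under these automorphisms therefore have the same property. Their average is the required $\varepsilon$.

All positive powers of $\varepsilon$ have trace $0$ on $T\otimes\mathbb C$, so $\varepsilon$ is nilpotent there. On the other hand, let $W$ be a composition factor with $WI\neq0$. Then $W\otimes\mathbb C$ is a direct sum of conjugate simple modules, none of which is annihilated by $I$. So $\varepsilon$ is the identity on it.

The composition series of $V$ induces a filtration of $T$ whose quotients are $M'$-subquotients of the composition factors. By the previous paragraph, the quotients coming from factors with $WI\ne0$ vanish. A nonzero eigenvalue of $h$ on $T$ thus occurs on a factor with $WI=0$. This factor is new because $h=he$, and the claim follows.

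The idempotent $e$ retracts $Q^+$ onto $U$ and preserves $\hat E$ and $\check E$. Hence $Te\cong\langle\hat E|_U\rangle/\langle\check E|_U\rangle$. This is the space spanned by the equivalence that $\hat E$ induces on $U/\check E$. We can therefore apply Lemma 5 to the permutation induced by $h$ on $U/\check E$ and to the equivalence induced by $\mathcal E_i$. The orbit length is $\ell(\mathcal E,i)$, and all eigenvalues have the form $\lambda^{D/d}$ with $\lambda\in\Lambda$.

Since $k_t\neq k'$, Step 1 shows that $Te\ne0$ for some $\mathcal E$ and $i$. In particular, $\Lambda\ne\emptyset$.

*Step 4: Charging the primes.* For $\lambda\in\Lambda$, put

$$o(\lambda)=d\cdot\mathrm{ord}(\lambda)\in O,\qquad \bar o(\lambda)=\mathrm{ord}(\lambda^{D/d}).$$

For every prime $p$,

$$\begin{aligned}&v_p(o(\lambda))=v_p(D)+v_p(\bar o(\lambda))&&\text{if }p\mid\bar o(\lambda),\\ &v_p(d)\le v_p(o(\lambda))\le v_p(D)&&\text{otherwise.}\end{aligned}\tag{4}$$

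Let $a_p=v_p(k_t)$. We say that $p$ *grows* if $a_p>v_p(k')$, and that $o$ *covers* $p$ if $p^{a_p}\mid o$. Consider a growing prime $p$.

- If $v_p(D)\ge a_p$, then $p^{a_p}\mid d$, and every $o(\lambda)$ covers $p$.
- Otherwise, by (4), $o(\lambda)$ covers $p$ if and only if $v_p(\bar o(\lambda))\ge a_p-v_p(D)$. Such a $\lambda$ exists by (2) and Lemma 5(a).

So every growing prime is covered. Moreover, the set of odd growing primes covered by $o(\lambda)$ depends only on the odd part of $\bar o(\lambda)$.

Assign each growing prime to one element of $O$ covering it. An odd prime $p$ assigned to $o$ contributes to $\varphi(o)$ a factor of at least $\psi(p^{a_p})\ge2$. A product of numbers $\ge2$ is at least their sum. Hence (3) proves the lemma if $2$ does not grow.

Now let $2$ grow, and write $a=a_2$. The same argument works in two further cases.

- Some $o\in O$ is divisible by $2^{a+1}$. We assign $2$ to this $o$, where it contributes a factor of at least $2^a\ge\psi(2^a)\ge2$.
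- $v_2(k')=a-1\ge1$. Then $2$ contributes a factor of at least $\varphi(2^a)$, which is at least $2$ and at least $\psi(2^a)-\psi(2^{a-1})$.

In the remaining case, no element of $O$ is divisible by $2^{a+1}$, and either $a=1$ or $v_2(k')\le a-2$. We find $o,o'\in O$ with $v_2(o)=a$ and $v_2(o')=a-1$ that cover the same odd growing primes.

Suppose first that $2^a\mid d$, and take any $\lambda\in\Lambda$. Then $v_2(d)=a$ and $\mathrm{ord}(\lambda)$ is odd. So $o=o(\lambda)$ and $o'=o/2$ both lie in $O$ and are as required.

Suppose now that $2^a\nmid d$, so that $v_2(D)<a$. By (2), some $\ell(\mathcal E,i)$ has $2$-adic valuation $b\ge a-v_2(D)\ge1$. By (4), no $\bar o(\lambda)$ has $2$-adic valuation above $a-v_2(D)$. Lemma 5(b) therefore gives $b=a-v_2(D)$ and $\lambda,\lambda'\in\Lambda$ with

$$v_2(\bar o(\lambda))=b,\qquad \bar o(\lambda')=\bar o(\lambda)/2.$$

Put $o=o(\lambda)$ and $o'=o(\lambda')$. They cover the same odd growing primes, and $v_2(o)=a$ by (4). If $b\ge2$, then (4) also gives $v_2(o')=a-1$. If $b=1$, then $v_2(D)=a-1$. Our assumption on $k'$ forces $v_2(d)=a-1$, and the second line of (4) gives $v_2(o')=a-1$.

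Let $P$ be the set of odd growing primes covered by $o$ and $o'$. Then

$$\varphi(o)+\varphi(o')\ \ge\ \big(\varphi(2^a)+\varphi(2^{a-1})\big)\prod_{p\in P}\varphi(p^{a_p})\ \ge\ \psi(2^a)+\sum_{p\in P}\psi(p^{a_p}).$$

The other odd growing primes are assigned to other elements of $O$, as before. Now (3) completes the proof. □

**Gaining the Last State.** Summing Lemma 7 gives $\psi(k)\le n$. The minimal ideal supplies the missing unit, except in a bipartite case that we handle by induction.

**Lemma 8.** *The least period $k$ of a cyclic system with $n$ states satisfies $\psi(k)\le n-1$, unless $n=k=2$ and every $R_i$ is a singleton.*

*Proof (of Lemma 8).* We use induction on $n$. Take an idempotent $e\in I_1$ and put $U_0=Qe$. The set $eMe$ is a group, and for a call $c$ it contains the element $\gamma=ece$ of degree $1$. As in Step 1 above, $k_1$ divides the order of the permutation that $\gamma$ induces on $U_0$. Therefore

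$$n_1\ \ge\ \dim Ve\ =\ |U_0|\ \ge\ \sum_{p\mid k_1}p^{v_p(k_1)}.$$

Since also $|U_0|\ge1$, we get $\psi(k_1)\le n_1-1$ unless $k_1=|U_0|=2$. Outside this exception, Lemmas 6 and 7 give $\psi(k)\le n_s-1\le n-1$.

In the exceptional case, $\gamma$ exchanges the two elements of $U_0$. The set $R_ie=R_i\cap U_0$ is nonempty. It cannot be all of $U_0$, since then both restricted sequences would be invariant under $\gamma$ and $k_1$ would be $1$. So $R_ie$ is a singleton that alternates with the parity of $i$. It follows that

$$Q_0=\bigcup_iR_{2i}\qquad\text{and}\qquad Q_1=\bigcup_iR_{2i+1}$$

are disjoint. After shifting the indices we may assume $|Q_0|\le n/2$.

For every map on $Q_0$ induced by a word $w$ with $\mathsf{cv}(w)\in\{-2,0,2\}$, introduce a symbol of sign $\mathsf{cv}(w)/2$ acting by this map. With these symbols, $(R_{2i},E_{2i})_{i\in\mathbb Z}$ is a cyclic system on $Q_0$. Let $k^\circ$ be its least period. Each level determines the next, so $k\mid2k^\circ$. By induction, one of the following cases occurs.

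- $k^\circ\ge2$ and $\psi(k^\circ)\le|Q_0|-1$. Then $\psi(k)\le2\psi(k^\circ)\le n-2$.
- $k^\circ=|Q_0|=2$. Then $\psi(k)\le\psi(4)=3\le n-1$.
- $k^\circ=1$. Then $k=2$, and $\psi(k)\le n-1$ unless $n=2$. If $n=2$, then $Q_0$ and $Q_1$ are singletons. □

**Theorem 1.** *Let $n,k\ge1$. There is a VCA with at most $n$ states, over some alphabet, whose language has period $k$ if and only if $\psi(k)\le n-1$. The condition is necessary for every threshold and every alphabet. If it holds, then threshold $0$ and $O(n)$ symbols suffice.*

*Proof (of Theorem 1).* Sufficiency is Lemma 4. For necessity, apply Lemma 8 to the periodic tail of the VCA and recall that $k_L$ divides its least period. In the exceptional case of Lemma 8, all sufficiently high levels of $BG_L$ have a single node, so $k_L=1$. □

### 3.3 Bounding the Offset

For the sets $R_i$ we use the theorem of Schwarz [13]: the powers $B^j$ of a Boolean $n\times n$ matrix are periodic for $j\ge(n-1)^2+1$. For the equivalences we need a linear counterpart. If $S$ is a space of matrices, let $S^j$ be the span of all products of $j$ elements of $S$. Thus $S^0$ is spanned by the identity.

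**Lemma 9.** *Let $S\subseteq\mathbb Q^{d\times d}$ be a subspace with $S^{j+k}=S^j$ for all sufficiently large $j$. Then $S^{j+k}=S^j$ for all $j\ge d^2+1$.*

We place $S^j$ between two long generic products. The dimension of the resulting space increases strictly until it becomes constant. From then on the sequence can be run backwards, so periodicity extends back to that point.

*Proof (of Lemma 9).* Let $A_1,\dots,A_s$ span $S$. For $i\in\mathbb Z$ put $X_i=\sum_a\xi_{i,a}A_a$, where the $\xi_{i,a}$ are independent indeterminates, and let $\mathbb K$ be the field they generate over $\mathbb Q$. A *generic product* is a product of distinct $X_i$. Permuting the indices $i$ induces automorphisms of $\mathbb K$. So the rank $\rho_t$ of a generic product of length $t$ depends only on $t$.

The row space of $X_0X_1\cdots X_t$ is contained in that of $X_1\cdots X_t$. If $\rho_{t+1}=\rho_t$, these spaces are equal, and multiplying on the right by $X_{t+1}$ gives $\rho_{t+2}=\rho_{t+1}$. Hence the ranks decrease strictly until they reach their final value $\rho$. From now on let $t=d-\rho$. A generic product of length at least $t$ has rank $\rho$. It has the same row space as the product of its last $t$ factors, and the same column space as the product of its first $t$ factors.

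Let $Y$ and $Z$ be generic products of length at least $t$ with no common index. Define

$$H_j(Y,Z)=\mathrm{span}_{\mathbb K}\{YAZ\mid A\in S^j\}.$$

Linear relations among the matrices $YAZ$ depend only on the row space of $Y$ and the column space of $Z$. Together with the symmetry in the indices, this has two consequences:

- The dimension $\eta_j$ of $H_j(Y,Z)$ does not depend on $Y$ and $Z$, and $\eta_j\le\rho^2$.
- Whether $H_j(Y,Z)=H_{j'}(Y,Z)$ does not depend on $Y$ and $Z$. We write $j\sim j'$ if it holds.

Let $X$ be one of the $X_i$ not used in $Y$ or $Z$. Then $H_j(YX,Z)\subseteq H_{j+1}(Y,Z)$. So $\eta_j\le\eta_{j+1}$, and if $\eta_j=\eta_{j+1}$, then for all such $Y,X,Z$

$$H_{j+1}(Y,Z)=H_j(YX,Z).\tag{5}$$

Assume $\eta_j=\eta_{j+1}$, and take further unused matrices $X'_1,\dots,X'_s$ among the $X_i$. They span $S\otimes\mathbb K$, because their coefficient matrix is invertible. By (5),

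$$H_{j+2}(Y,Z)=\sum_aH_{j+1}(Y,X'_aZ)=\sum_aH_j(YX,X'_aZ)\subseteq H_{j+1}(YX,Z).$$

Thus $\eta_{j+2}=\eta_{j+1}$. The sequence $(\eta_j)$ therefore increases strictly until it becomes constant, and (5) holds for all $j\ge\rho^2$.

For $j,j'\ge\rho^2$, equation (5) shows that $j+1\sim j'+1$ implies $j\sim j'$. Since $j\sim j+k$ for large $j$, we obtain $j\sim j+k$ for all $j\ge\rho^2$.

Finally, take $Y$ and $Z$ of length exactly $t$. A rational linear form on matrices, extended to $\mathbb K$, vanishes on $H_j(Y,Z)$ if and only if it vanishes on $S^{j+2t}$. This follows by comparing the coefficients of the monomials in the $\xi_{i,a}$. Hence $j\sim j+k$ implies $S^{j+2t}=S^{j+k+2t}$. It remains to note that $\rho^2+2(d-\rho)\le d^2+1$ for $0\le\rho\le d$. □

**Theorem 2.** *If $L$ is accepted by a VCA with $n$ states and threshold $\theta$, then $m_L\le\theta+(n-1)^2+2$. For all $n\ge3$ and $\theta\ge0$, some such VCA with $n+3$ symbols has $m_L\ge\theta+(n-2)^2$.*

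*Proof (of Theorem 2).* By Lemma 2, $R_{\theta+j}$ is the image of $R_\theta$ under the $j$-th power of a Boolean $n\times n$ matrix. By Schwarz's theorem it is periodic for $j\ge(n-1)^2+1$.

Let $S$ be the span of the linear maps that the words of $\mathcal D$ induce on the $(n-1)$-dimensional space $\langle Q\rangle$. By Lemma 2,

$$x\equiv_{\theta+j}y\iff(x-y)S^j\subseteq\langle\equiv_\theta\rangle.$$

The sets of maps on $Q$ induced by $\mathcal D^j$ form an ultimately periodic sequence, and hence so do the spaces $S^j$. By Lemma 9, $\equiv_{\theta+j}$ is periodic for $j\ge(n-1)^2+1$. The last part of Lemma 2 gives the upper bound.

For the lower bound we use Wielandt's graph [16]. Put $d=n-1$, and let $\mathcal B$ have the states $0,\dots,d-1$ and a sink $z$. One letter adds $1$ modulo $d$. A second letter sends $d-1$ to $1$ and all other states to $z$. Only $0$ is final.

State $0$ accepts a word of length $j>0$ if and only if $j=d+\alpha d+\beta(d-1)$ for some integers $\alpha,\beta\ge0$. The largest $j$ not of this form is $(d-1)^2$. So $0\approx_jz$ holds for $j=(n-2)^2$ and for no larger $j$.

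For $\theta=0$, Lemma 3 shows that $L(\mathcal A_{\mathcal B})$ has offset greater than $(n-2)^2$. For $\theta\ge1$, modify $\mathcal A_{\mathcal B}$ so that returns leave the state unchanged at counter values below $\theta$. The proof of Lemma 3 now shows that $\equiv_{\theta-1+j}$ equals $\approx_j$ and that $\tau_i$ still determines $\equiv_i$. So the offset exceeds $\theta-1+(n-2)^2$. □

### 3.4 Size of the Characteristic Description

By Theorem 1, the largest period for $n$ states is $P(n)=\max\{k\mid\psi(k)\le n-1\}$. The first values are as follows.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $P(n)$ | 1 | 1 | 3 | 4 | 6 | 12 | 15 | 20 | 30 | 60 | 60 | 84 |
| $g(n)$ | 1 | 2 | 3 | 4 | 6 | 6 | 12 | 15 | 20 | 30 | 30 | 60 |

**Corollary 1.** *For $n\ge2$, every period of an $n$-state VCA is the order of a matrix in $GL_{n-1}(\mathbb Z)$, and every odd order occurs as a period over some alphabet. Moreover, $P(n)=e^{(1+o(1))\sqrt{n\ln n}}$.*

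*Proof (of Corollary 1).* If $\sum_{p\mid k}\varphi(p^{v_p(k)})\le n-1$, then companion matrices of cyclotomic polynomials give a matrix of order $k$ in $GL_{n-1}(\mathbb Z)$. For odd $k$ this condition is also necessary [4]. The sum is at most $\psi(k)$, with equality for odd $k$. This proves the first claim.

Since $\psi(p^a)\le p^a$, it follows that $P(n)$ lies between $g(n-1)$ and the largest finite order in $GL_{n-1}(\mathbb Z)$. The logarithms of both are asymptotic to $\sqrt{n\ln n}$, by Landau [6] and by Levitt and Nicolas [7]. □

The characteristic description of an $n$-state VCA with threshold $\theta$ thus has at most $\theta+e^{(1+o(1))\sqrt{n\ln n}}$ levels, and the exponent is tight when the alphabet may grow. Theorem 2 of [11] bounds the learning time by a polynomial in $K$, $m_L$, $k_L$ and the length $l$ of the longest counter-example. Over a fixed alphabet, this bound is therefore subexponential in the number of states:

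$$2^{O(\sqrt{n\log n})}\cdot\mathrm{poly}(\theta,l).$$

Our results also say something about ordinary finite automata. The following is immediate from Lemma 3, Lemma 4, Theorem 1 and the proof of Theorem 2.

**Corollary 2.** *In a complete deterministic finite automaton with $n$ states, the sequence of relations "accept the same words of length exactly $i$" is periodic for $i\ge(n-1)^2+1$. Over arbitrary alphabets, its possible least periods are exactly the numbers $k$ with $\psi(k)\le n-1$.*

## 4 Conclusion

We have determined the set of periods that visibly one-counter automata with a given number of states can produce. It is governed by orders of integer matrices, with a correction at the prime $2$. We have also located the largest offset at $\theta+n^2-\Theta(n)$.

The exact largest offset remains open, since our two bounds differ by $2n-1$. Our examples use a number of symbols linear in $n$, and we do not know the exact set of periods over a fixed alphabet. Finally, the behavior graphs of real-time one-counter automata are also ultimately periodic [2], and the same question can be asked for them.

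## References

1. V. Bárány, C. Löding, and O. Serre. Regularity problems for visibly pushdown languages. In *STACS 2006*, LNCS 3884, pages 420–431. Springer, 2006.
2. V. Bruyère, G. A. Pérez, and G. Staquet. Learning realtime one-counter automata. In *TACAS 2022*. arXiv:2110.09434.
3. M. Chrobak. Finite automata and unary languages. *Theor. Comput. Sci.*, 47:149–158, 1986.
4. H. Hiller. The crystallographic restriction in higher dimensions. *Acta Cryst.*, A41:541–544, 1985.
5. D. Hobby and R. McKenzie. *The Structure of Finite Algebras*. Contemporary Mathematics 76. AMS, 1988.
6. E. Landau. Über die Maximalordnung der Permutationen gegebenen Grades. *Archiv der Math. und Phys.* (3), 5:92–103, 1903.
7. G. Levitt and J.-L. Nicolas. On the maximum order of torsion elements in $GL(n,\mathbb Z)$ and $\mathrm{Aut}(F_n)$. *J. Algebra*, 208:630–642, 1998.
8. P. Mathew, V. Penelle, and A. V. Sreejith. Learning deterministic one-counter automata in polynomial time. In *LICS 2025*. arXiv:2503.04525.
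9. P. Mathew, V. Penelle, and A. V. Sreejith. Learning real-time one-counter automata using polynomially many queries. In *TACAS 2025*. arXiv:2411.08815.
10. M. Michałek and Y. Shitov. Quantum version of Wielandt's inequality revisited. *IEEE Trans. Inf. Theory*, 65(8):5239–5242, 2019.
11. D. Neider and C. Löding. Learning visibly one-counter automata in polynomial time. Technical Report AIB-2010-02, RWTH Aachen, 2010.
12. M. Sanz, D. Pérez-García, M. M. Wolf, and J. I. Cirac. A quantum version of Wielandt's inequality. *IEEE Trans. Inf. Theory*, 56(9):4668–4673, 2010.
13. Š. Schwarz. On the semigroup of binary relations on a finite set; and On a sharp estimation in the theory of binary relations on a finite set. *Czechoslovak Math. J.*, 20:632–679 and 703–714, 1970.
14. Y. Shitov. Growth in matrix algebras and a conjecture of Pérez-García, Verstraete, Wolf and Cirac. Preprint, 2023.
15. B. Steinberg. *Representation Theory of Finite Monoids*. Springer, 2016.
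16. H. Wielandt. Unzerlegbare, nicht negative Matrizen. *Math. Z.*, 52:642–648, 1950.
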